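\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\K}{\mathbb{K}}\newcommand{\R}{\mathbb{R}}
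\newcommand{\E}{\mathbb{E}}
\newcommand{\ot}{\otimes_{t}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\unfold}{unfold}

\title{A short convergence proof for sketch-and-project methods\\ on tensor equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tang, Zhang and Li that the sketch-and-project method for the t-product equation $\cA*\cX*\cB=\cC$ converges linearly in expectation, with the same convergence factor. The proof reads this factor off from one explicit real eigenvector. It needs no vectorization identity, no slice transpose and no Fourier transform. We then deduce the factors of the adaptive methods and of the Fourier domain version. Finally, an example shows that the two sketches cannot be allowed to depend on each other.
\end{abstract}

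\section{Introduction}\label{sec:intro}

Let $\cA\in\R^{m\times r\times l}$, $\cB\in\R^{s\times n\times l}$ and $\cC\in\R^{m\times n\times l}$ be such that the equation
\begin{equation}\label{eq:main}
\cA*\cX*\cB=\cC
\end{equation}
has a solution, where $*$ is the t-product of Kilmer and Martin \cite{KM}. Tang et al.\ \cite{TZL} solve it by the TESP method, which repeatedly projects onto the solutions of a randomly sketched equation. Their main result \cite[Theorem~2]{TZL} says that each step multiplies the mean squared error by at most
\[
\rho=1-\lmin\big(\E[\bcirc(\cW\ot\cZ)]\big),
\]
where $\cZ$ and $\cW$ are the projectors determined by the left and right sketches and $\ot$ is the t-Kronecker product.

Bounds of this kind go back to the analysis of the randomized Kaczmarz method by Strohmer and Vershynin \cite{SV}. Gower and Richt\'arik \cite{GR} extended that analysis to general sketches, and Gower et al.\ \cite{GMMN} to adaptive sampling. One-sided tensor systems were treated by Ma and Molitor \cite{MM} and by Tang et al.\ \cite{TYZL}. For the matrix case $l=1$ of \eqref{eq:main}, Niu and Zheng \cite{NZ} analyzed block Kaczmarz methods, and Bao et al.\ \cite{BGLLW} analyzed general sketches. Both papers estimate the progress of a step by vectorizing the error.

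The proof in \cite{TZL}, which is the only one we know for general $l$, also vectorizes. For tensors this has two costs. First, it calls for a t-vectorization, a second kind of transpose $\cW^{ST}$ taken slice by slice, and rules for both. Second, it leads to $\cW^{ST}\ot\cZ$, whereas $\rho$ involves $\cW\ot\cZ$. The two are then compared frequency by frequency in the Fourier domain. This comparison has real content: it fails for dependent sketches (Example~\ref{ex:dep}), so the theorem is not just the vector result of \cite{GR} in other notation.

In this paper, we replace both stages by one observation. If $\cP$ and $\cQ$ are T-symmetric and $a,b\in\R$, then
\[
\cP*\cU=a\,\cU,\quad \cU*\cQ=b\,\cU
\qquad\Longrightarrow\qquad
(\cQ\ot\cP)*(\cU^{T}\ot\cU)=ab\,(\cU^{T}\ot\cU).
\]
This is a variant of the classical construction of eigenvectors of a Kronecker product \cite[Section~4.2]{HJ}, with both factors taken from the same $\cU$. The rest of the proof is the usual projection argument of \cite{SV,GR}, in which we average the two projectors separately, as Niu and Zheng \cite{NZ} do for matrices.

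Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:methods} states the theorem and its adaptive counterparts, Section~\ref{sec:fourier} turns to the Fourier domain, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendix. None of them relies on a result of \cite{TZL}.

\section{Notation and preliminaries}\label{sec:pre}

As in \cite{KBHH,GGV}, we regard a third-order tensor as a matrix over a commutative ring.

\begin{definition}[tubal matrices and t-product \cite{KM,KBHH}]
Let $\K_l=\R[x]/(x^l-1)$, and identify a tube $\mathbf a=(a_1,\dots,a_l)$ with $\sum_k a_kx^{k-1}$. Its transpose $\mathbf a^T$ is its image under the ring automorphism $x\mapsto x^{-1}$. A tensor $\cA\in\R^{m\times n\times l}$ is a tubal matrix in $\K_l^{m\times n}$, with entries $\cA_{ij}=\cA_{(i,j,:)}$. The t-product $*$ is matrix multiplication over $\K_l$, and $(\cA^T)_{ij}=(\cA_{ji})^T$. In particular, $(\cA*\cB)^T=\cB^T*\cA^T$.
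\end{definition}

The real matrix $\unfold(\cA)$ is the vertical stack of the frontal slices of $\cA$, and $\bcirc(\cA)$ is the block circulant matrix with this first block column. The map $\bcirc$ is linear and preserves products, transposes and identities. The original definition of the t-product in \cite{KM} reads
\begin{equation}\label{eq:unfold}
\unfold(\cA*\cB)=\bcirc(\cA)\unfold(\cB).
\end{equation}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Euclidean inner product and norm of real arrays. For tubes, $\langle\mathbf a,\mathbf b\rangle$ is the constant coefficient of $\mathbf a^T*\mathbf b$. Hence $\langle\cY,\cU\rangle$ is the constant coefficient of the trace of $\cY^T*\cU$, and cyclicity of the trace gives
\begin{equation}\label{eq:adj}
\langle\cP*\cY*\cQ,\ \cU\rangle=\langle\cY,\ \cP^T*\cU*\cQ^T\rangle .
\end{equation}

\begin{definition}[see \cite{KM,KBHH,JBBL,TYZL}]
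A square tubal matrix $\cH$ is T-symmetric if $\cH^T=\cH$. Such an $\cH$ is an orthogonal projector if $\cH*\cH=\cH$. It is T-positive definite if $\bcirc(\cH)$ is positive definite, and then its powers $\cH^{\alpha}$ are defined by $\bcirc(\cH^{\alpha})=\bcirc(\cH)^{\alpha}$. The Moore--Penrose inverse is given by $\bcirc(\cH^{\dag})=\bcirc(\cH)^{\dag}$.
\end{definition}

For T-symmetric $\cH$, the tubal matrix $\cH^\dag$ is T-symmetric and $\cH^\dag*\cH*\cH^\dag=\cH^\dag$. Taking $\cH=\cF^T*\cF$ shows that, for every $\cF$,
\[
\Pi(\cF)=\cF*(\cF^T*\cF)^\dag*\cF^T
\]
is an orthogonal projector.

The last two definitions are needed to state the theorem. They are those of \cite{TZL}, written out in entries.

\begin{definition}[weighted norm]
For T-symmetric T-positive definite $\cM$ and $\cN$, set
\[
\|\cY\|_{F(\cM,\cN)}^2=\langle\cM*\cY*\cN,\cY\rangle=\|\cM^{\frac12}*\cY*\cN^{\frac12}\|_F^2 ,
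\]
where the second equality is \eqref{eq:adj}.
\end{definition}

\begin{definition}[t-Kronecker product]
The tubal matrix $\cA\ot\cB$ has the entry $\cA_{ij}*\cB_{kh}$ in row $(i,k)$ and column $(j,h)$, with pairs ordered lexicographically.
\end{definition}

As over any commutative ring,
\begin{equation}\label{eq:kron}
(\cA\ot\cB)^T=\cA^T\ot\cB^T,\qquad
(\cA\ot\cB)*(\cC\ot\cD)=(\cA*\cC)\ot(\cB*\cD).
\end{equation}
Indeed, both sides of the first identity have the entries $(\cA_{ji})^T*(\cB_{hk})^T$, and both sides of the second have the entries $\sum_{j,h}\cA_{ij}*\cC_{jp}*\cB_{kh}*\cD_{hq}$.

\section{The methods and their convergence}\label{sec:methods}

\subsection{TESP method}

Fix T-symmetric T-positive definite $\cM\in\K_l^{r\times r}$ and $\cN\in\K_l^{s\times s}$, and a starting point $\cX^0\in\K_l^{r\times s}$. At each step, the TESP method \cite[Algorithm~2]{TZL} draws $\cS\in\K_l^{m\times\tau}$ and $\cV\in\K_l^{n\times\zeta}$ from two arbitrary fixed distributions, independently of each other and of the past. It forms
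\[
\cE=\cS*(\cS^T*\cA*\cM^{-1}*\cA^T*\cS)^\dag*\cS^T,\qquad
\cG=\cV*(\cV^T*\cB^T*\cN^{-1}*\cB*\cV)^\dag*\cV^T
\]
and sets
\begin{equation}\label{eq:update}
\cX^{t+1}=\cX^t-\cM^{-1}*\cA^T*\cE*(\cA*\cX^t*\cB-\cC)*\cG*\cB^T*\cN^{-1}.
\end{equation}
The two orthogonal projectors attached to this step are
\begin{align*}
\cZ&=\cM^{-\frac12}*\cA^T*\cE*\cA*\cM^{-\frac12}=\Pi(\cM^{-\frac12}*\cA^T*\cS),\\
\cW&=\cN^{-\frac12}*\cB*\cG*\cB^T*\cN^{-\frac12}=\Pi(\cN^{-\frac12}*\cB*\cV).
\end{align*}
Orthogonal projectors are bounded, so all expectations below exist.

The analysis rests on one deterministic lemma.

\begin{lemma}\label{lem:key}
Let $\cP\in\K_l^{r\times r}$ and $\cQ\in\K_l^{s\times s}$ be T-symmetric. Then, for all $\cY\in\K_l^{r\times s}$,
\[
\langle\cY,\ \cP*\cY*\cQ\rangle\ \ge\ \lmin\big(\bcirc(\cQ\ot\cP)\big)\,\|\cY\|_F^2 .
\]
\end{lemma}

With $\cP=\E[\cZ]$ and $\cQ=\E[\cW]$, it yields the main theorem.

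\begin{theorem}[{\cite[Theorem~2 and Remark~2]{TZL}}]\label{thm:main}
Let $\cX^\star$ solve \eqref{eq:main}, and put $\rho=1-\lmin(\E[\bcirc(\cW\ot\cZ)])$. Then $0\le\rho\le1$, and the iterates \eqref{eq:update} obey
\begin{equation}\label{eq:rate}
\E\big[\|\cX^t-\cX^\star\|_{F(\cM,\cN)}^2\mid\cX^0\big]\le\rho^{\,t}\,\|\cX^0-\cX^\star\|_{F(\cM,\cN)}^2,\qquad t\ge0.
\end{equation}
If $\E[\cZ]$ and $\E[\cW]$ are T-positive definite, then $\rho<1$.
\end{theorem}

\begin{remark}
To bound the expected progress of a step, the proof in \cite{TZL} uses:
\begin{enumerate}
\item the t-vectorization identity and the rules for the slice transpose, from Lemmas~2 and~5 of that paper, whose proofs are omitted there;
\item the block diagonalization of $\bcirc$ by the Fourier transform, and the Fourier slices of slice transposes and t-Kronecker products;
\item the least eigenvalue of a Kronecker product of complex positive semidefinite matrices, and its invariance when one factor is transposed.
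\end{enumerate}
Lemma~\ref{lem:key} replaces all three. Besides the identities \eqref{eq:unfold}--\eqref{eq:kron}, its proof uses only the fact that two commuting self-adjoint maps of a Euclidean space have a common orthonormal eigenbasis.
\end{remark}

\subsection{The adaptive TESP methods}

Now let the sketches come from finite lists $\cS_1,\dots,\cS_{q_\cS}$ and $\cV_1,\dots,\cV_{q_\cV}$, with projectors $\cZ_i$ and $\cW_j$, and put $q=q_\cS q_\cV$. Let $\mathbf p$ be a product distribution on the pairs $(i,j)$ for which $\E_{\mathbf p}[\cZ_i]$ and $\E_{\mathbf p}[\cW_j]$ are T-positive definite. This is the assumption under which \cite{TZL} obtains convergence. Let $\mathbf u$ be the uniform distribution on the pairs. The sketched losses at step $t$ are
\[
f^t_{i,j}=\|\cZ_i*\cM^{\frac12}*(\cX^t-\cX^\star)*\cN^{\frac12}*\cW_j\|_F^2 .
\]
The methods of \cite{TZL}, modeled on \cite{GMMN}, apply \eqref{eq:update} with a pair chosen by one of four rules.
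\begin{itemize}
\item NTESP draws the pair from $\mathbf p$.
\item ATESP-MD takes a pair with the largest loss.
\item ATESP-PR draws the pair with probability $p^t_{i,j}$ proportional to $f^t_{i,j}$.
\item ATESP-CS does the same among the pairs whose loss is at least $\theta\max f^t+(1-\theta)\E_{\mathbf p}[f^t]$, for a fixed $\theta\in[0,1]$.
\end{itemize}
Define
\[
\delta_{\mathbf p}^2=\lmin\big(\E_{\mathbf p}[\bcirc(\cW_j\ot\cZ_i)]\big),\qquad
\delta_\infty^2=\min_{\|\cY\|_F=1}\max_{i,j}\|\cZ_i*\cY*\cW_j\|_F^2,
\]
and define $\delta_{\mathbf u}^2$ in the same way as $\delta_{\mathbf p}^2$. Once Lemma~\ref{lem:key} is available, the arguments of \cite{GMMN} apply directly.

\begin{corollary}[cf.\ \cite{TZL}]\label{cor:adaptive}
We have $0<\delta_{\mathbf p}^2\le\delta_\infty^2\le1$. As long as $\cX^t\ne\cX^\star$,
\[
\E\big[\|\cX^{t+1}-\cX^\star\|_{F(\cM,\cN)}^2\mid\cX^t\big]\le(1-c)\,\|\cX^t-\cX^\star\|_{F(\cM,\cN)}^2,
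\]
where
\[
c=\begin{cases}
\delta_{\mathbf p}^2&\text{for NTESP},\\
\delta_\infty^2&\text{for ATESP-MD},\\
\big(1+q^2\operatorname{Var}_{\mathbf u}[p^t_{i,j}]\big)\delta_{\mathbf u}^2&\text{for ATESP-PR},\\
\theta\delta_\infty^2+(1-\theta)\delta_{\mathbf p}^2&\text{for ATESP-CS}.
\end{cases}
\]
For ATESP-PR, $c\ge(1+|\Omega_t|/q)\,\delta_{\mathbf u}^2$, where $\Omega_t=\{(i,j):f^t_{i,j}=0\}$.
\end{corollary}

\begin{remark}
For NTESP, ATESP-MD and ATESP-CS, the number $c$ is constant, so $t$ steps give the factor $(1-c)^t$. For ATESP-PR it depends on $\cX^t$, and any deterministic lower bound on it can be iterated. One such bound is $(1+1/q)\delta_{\mathbf u}^2$ for $t\ge1$, because the pair just used has loss zero.
\end{remark}

\section{The Fourier version of the convergence factor}\label{sec:fourier}

Let $\widehat{\cH}_{(k)}$ be the $k$-th frontal slice of the discrete Fourier transform of $\cH$ along its tubes. The transform turns products of tubes into componentwise products, and for square $\cH$ the matrix $\bcirc(\cH)$ is unitarily similar to $\operatorname{diag}(\widehat{\cH}_{(1)},\dots,\widehat{\cH}_{(l)})$ \cite{KM}. Theorem~\ref{thm:main} does not depend on these facts. They serve to rewrite its factor in the form given in \cite[Section~4]{TZL}.

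\begin{corollary}\label{cor:fourier}
In Theorem~\ref{thm:main},
\[
\rho=1-\min_{1\le k\le l}\lmin\big(\E[\widehat{\cZ}_{(k)}]\big)\,\lmin\big(\E[\widehat{\cW}_{(k)}]\big).
\]
Moreover, some $\cX^0\ne\cX^\star$ gives equality in \eqref{eq:rate} at $t=1$.
\end{corollary}

For $l=1$, the vectorization argument proves \eqref{eq:rate} for any joint distribution of the two sketches; compare \cite[Theorem~4.1]{BGLLW}. For tensors, the independence built into the TESP method cannot be dropped.

\begin{example}\label{ex:dep}
Let $l=3$, let $\cA,\cB,\cM,\cN$ be the $2\times2$ identity tubal matrix, and let $\cC=\cX^\star=0$. Draw $\mathbf v$ uniformly from the unit sphere of $\mathbb C^2$. Give $\cS$ the Fourier slices $(I,\mathbf v\mathbf v^H,\bar{\mathbf v}\mathbf v^T)$ and $\cV$ the Fourier slices $(I,\bar{\mathbf v}\mathbf v^T,\mathbf v\mathbf v^H)$. Both are real orthogonal projectors, so $\cZ=\cS$ and $\cW=\cV$. Their means have the Fourier slices $(I,I/2,I/2)$ and are T-positive definite. Since $\E|v_1|^4=\frac13$ and $\E|v_1v_2|^2=\frac16$,
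\[
\E[\bar{\mathbf v}\mathbf v^T\otimes\mathbf v\mathbf v^H]=\tfrac16(I_4+\mathbf e\mathbf e^T),\qquad\mathbf e=(1,0,0,1)^T,
\]
and hence $\rho=\frac56$. Now give $\cX^0$ the Fourier slices $(0,J,J)$, with $J\ne0$ real and skew-symmetric. Then $\cZ*\cX^0*\cW=0$, because $\mathbf v^TJ\mathbf v=0$. The iteration never moves, and \eqref{eq:rate} fails.
\end{example}

\section{Conclusion}\label{sec:concl}

The mean progress of a TESP step is governed by two commuting self-adjoint maps: left multiplication by $\E[\cZ]$ and right multiplication by $\E[\cW]$. Each common eigenvector $\cU$ gives, through $\cU^T\ot\cU$, an eigenvector of the matrix that defines the convergence factor. Together with the usual projection argument, this proves the convergence theorem of \cite{TZL} for all weights, sketch distributions and starting points.

\appendix
\section{Proofs for theoretical results}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
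The maps $\cY\mapsto\cP*\cY$ and $\cY\mapsto\cY*\cQ$ on $\R^{r\times s\times l}$ commute, and they are self-adjoint by \eqref{eq:adj}. So they have a common orthonormal eigenbasis. Let $\cU$ be a member of it, with $\cP*\cU=a\,\cU$ and $\cU*\cQ=b\,\cU$. Since $\cP*\cU*\cQ=ab\,\cU$, it suffices to show that $ab$ is an eigenvalue of $\bcirc(\cQ\ot\cP)$.

Transposing gives $\cQ*\cU^T=b\,\cU^T$, so by \eqref{eq:kron},
\[
(\cQ\ot\cP)*(\cU^T\ot\cU)=(\cQ*\cU^T)\ot(\cP*\cU)=ab\,(\cU^T\ot\cU).
\]
If $\mathbf w$ is a nonzero entry of $\cU$, then $\cU^T\ot\cU$ has the entry $\mathbf w^T*\mathbf w$, whose constant coefficient is $\|\mathbf w\|_F^2>0$. Thus $\unfold(\cU^T\ot\cU)$ has a nonzero column, and by \eqref{eq:unfold} this column is the required eigenvector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\cP=\E[\cZ]$ and $\cQ=\E[\cW]$. By independence, $\E[\bcirc(\cW\ot\cZ)]=\bcirc(\cQ\ot\cP)$. By \eqref{eq:kron} this is a mean of orthogonal projection matrices, so $0\le\rho\le1$. If $\cP$ and $\cQ$ are T-positive definite, it has the inverse $\bcirc(\cQ^{-1}\ot\cP^{-1})$, so $\rho<1$.

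Let $\Gamma^t=\cM^{\frac12}*(\cX^t-\cX^\star)*\cN^{\frac12}$. Substituting $\cC=\cA*\cX^\star*\cB$ in \eqref{eq:update} gives $\Gamma^{t+1}=\Gamma^t-\cZ*\Gamma^t*\cW$. The map $\cY\mapsto\cZ*\cY*\cW$ is idempotent, and it is self-adjoint by \eqref{eq:adj}. Therefore
\begin{equation}\label{eq:step}
\|\Gamma^{t+1}\|_F^2=\|\Gamma^t\|_F^2-\langle\Gamma^t,\ \cZ*\Gamma^t*\cW\rangle .
\end{equation}
By independence and Lemma~\ref{lem:key},
\[
\E\big[\|\Gamma^{t+1}\|_F^2\mid\cX^0,\dots,\cX^t\big]
=\|\Gamma^t\|_F^2-\langle\Gamma^t,\ \cP*\Gamma^t*\cQ\rangle
\le\rho\,\|\Gamma^t\|_F^2 .
\]
Induction on $t$ gives \eqref{eq:rate}.
\end{proof}

This completes the proof of the main theorem. The remaining two proofs concern its consequences.

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
We have $\|\cZ_i*\cY*\cW_j\|_F^2=\langle\cY,\cZ_i*\cY*\cW_j\rangle\le\|\cY\|_F^2$. By Lemma~\ref{lem:key}, the mean of this quantity under $\mathbf p$ is at least $\delta_{\mathbf p}^2\|\cY\|_F^2$, and likewise for $\mathbf u$. Hence $\delta_{\mathbf p}^2\le\delta_\infty^2\le1$, while $\delta_{\mathbf p}^2>0$ by Theorem~\ref{thm:main}. For $\cY=\Gamma^t$ we get
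\[
\E_{\mathbf p}[f^t]\ge\delta_{\mathbf p}^2\|\Gamma^t\|_F^2,\qquad
\E_{\mathbf u}[f^t]\ge\delta_{\mathbf u}^2\|\Gamma^t\|_F^2,\qquad
\max f^t\ge\delta_\infty^2\|\Gamma^t\|_F^2 .
\]
By \eqref{eq:step}, a step with the pair $(i,j)$ lowers $\|\Gamma^t\|_F^2$ by exactly $f^t_{i,j}$. This settles NTESP and ATESP-MD. It also settles ATESP-CS, where a pair of largest loss is always admissible and every admissible pair has loss at least $c\|\Gamma^t\|_F^2$. For ATESP-PR, the mean decrease is
\[
\sum_{i,j}p^t_{i,j}f^t_{i,j}
=q\sum_{i,j}(p^t_{i,j})^2\cdot\E_{\mathbf u}[f^t]
=\Big(1+q\sum_{i,j}\big(p^t_{i,j}-\tfrac1q\big)^2\Big)\E_{\mathbf u}[f^t].
\]
The last sum equals $q\operatorname{Var}_{\mathbf u}[p^t_{i,j}]$, and each pair in $\Omega_t$ contributes $q^{-2}$ to it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fourier}]
With $\cP=\E[\cZ]$ and $\cQ=\E[\cW]$, the Fourier slices of $\cQ\ot\cP$ are $\widehat{\cQ}_{(k)}\otimes\widehat{\cP}_{(k)}$. Both factors are Hermitian positive semidefinite, so the least eigenvalue of this slice is $\lmin(\widehat{\cP}_{(k)})\lmin(\widehat{\cQ}_{(k)})$. The formula for $\rho$ follows.

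Choose $k$ attaining the minimum, and eigenvectors $\mathbf x$ and $\mathbf y$ for the least eigenvalues of $\widehat{\cP}_{(k)}$ and $\widehat{\cQ}_{(k)}$. The complex tensor $\cY$ whose only nonzero Fourier slice is $\widehat{\cY}_{(k)}=\mathbf x\mathbf y^H$ satisfies $\cP*\cY*\cQ=(1-\rho)\cY$. So do its real and imaginary parts, and one of them is nonzero. Take that one as $\Gamma^0$ and average \eqref{eq:step}.
\end{proof}

\end{document}
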